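# Stability of Weighted Majority Voting under Few Trust Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted Majority Voting* (WMV) is the most accurate way to combine independent sources, but it gives each of its $n$ sources a weight of its own. Trust systems often sort sources into only $k$ tiers. We determine what this costs. For all large $n$ and all $k<n$, the best tiering loses

$$\Theta\Big(\min\Big\{1,\ \frac{n-k}{n}\cdot\frac{\ln^2(en/k)}{k^2}\Big\}\Big)$$

in accuracy in the worst case. When $\ln n\ll k\ll n$, the loss is $(1+o(1))\ln^2(n/k)/(96\sqrt{2\pi e}\,k^2)$. An efficient procedure with unbiased trust attains these bounds, and the lower bounds hold for every rule that sees only the vote count of each tier. The main tool is a Littlewood–Offord inequality in terms of the $k$-means cost of the weights. It also gives the optimal error for approximating an arbitrary weighted voting game by one with $k$ distinct weights.

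## 1 Introduction

Many decisions pool unreliable opinions: workers label data, classifiers vote in an ensemble, and customers rate sellers. When the sources err independently, the most accurate rule is WMV with log-odds weights [2].

That rule needs a separate real number for every source. Bai, Wang, Muller, Cheng and Chen [1] ask what happens when these numbers are inexact. They distinguish a source's *trustworthiness*, the probability that it is right, from the *trust* placed in it. *Stability of Correctness* compares the accuracy that a decision maker perceives with the accuracy obtained. *Stability of Optimality* compares the accuracy obtained with the ideal one. They show that accuracy is a staircase function of trust, and they close by suggesting that error could be steered towards sources where it does no harm.

This suggestion leads to a design question. Trust is often published on a scale with a few grades [3]. Few grades are easy to administer, and only one vote count per grade has to be collected. If we may place the resulting error wherever we like, how many trust levels keep WMV stable?

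In this paper we answer the question without assumptions on how trustworthiness is spread over the sources. For $1\le k<n$, put

$$\ell=\ln\frac{en}{k},\qquad \varepsilon=\varepsilon(n,k)=\sqrt{\frac{n-k}{n}}\cdot\frac{\ell}{k}. \tag{1}$$

First, we study sensitivity. It is easy to round the weights to $k$ values with relative Euclidean error $O(\varepsilon)$. This does not by itself protect the decision, since a near-tie can be overturned by a tiny change. We prove that weights which are hard to round rarely produce near-ties (Theorem 1).

Second, we study stability. We cluster the weights by $k$-means and trust each source with the average trustworthiness of its tier. Both stability gaps are then $O(\varepsilon^2)$ (Theorems 2 and 3). A rating scale fixed in advance can lose order $1/k$, so it matters that the tiers are fitted to the crowd.

Third, we show that no rule based on $k$ vote counts has a smaller worst-case loss, up to a constant factor (Theorem 4). When $\ln n\ll k\ll n$, the bounds match including the leading constant. In particular, the worst-case loss tends to zero as $n\to\infty$ if and only if $k/\ln n\to\infty$. Finally, the best error with which $k$ weights can imitate an arbitrary weighted voting game has order $\min\{1,\varepsilon\}$ (Theorem 5).

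Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats sensitivity, and Section 5 treats stability.

## 2 Related Work

Berend and Kontorovich [4] bound the error of WMV with known and with estimated trustworthiness. Bai et al. [1] bound the loss under unbiased trust by a quantity of first order in the individual errors. Rules that lie between following one expert and taking a simple majority are compared in [5]. Freixas and Kurz [6] study exact representations of games with few types of voters. We know of no earlier tight bound on accuracy in terms of the number of distinct weights.

Quantization theory explains why one might hope for $k^{-2}$. The logarithmic grid and the factor $1/12$ in Lemma 1 are classical [7]. Merging the outputs of a binary-input channel into $k$ letters costs $O(k^{-2})$ in mutual information [8]. Those losses are smooth, whereas the accuracy of a vote has a kink at every tie.

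Servedio [9] approximates threshold functions by ones with small integer weights, and Diakonikolas and Servedio [10] brought Halász's inequality to that problem. Their concern is the size of the weights, while ours is their number. The usual split into large and regular weights sets aside at least order $\delta^{-2}$ weights to reach error $\delta$. Theorem 5 uses $O(\delta^{-1}\ln(2+n\delta))$ values in total.

Anti-concentration for distinct or separated weights is due to Sárközy and Szemerédi [11] and Halász [12]. Lemma 2 is Halász's estimate, which we prove in the form needed. Inverse Littlewood–Offord theorems [13, 14] place most weights near a generalized arithmetic progression, and the bounds of [15, 16] measure closeness to one lattice. Theorem 1 instead uses the Euclidean distance to the nearest vector with $k$ arbitrary values.

## 3 Preliminaries

There are two options, $+1$ and $-1$, each correct with probability $1/2$. Source $i$ has trustworthiness $p_i\in[1/2,1)$ and weight $w_i=\ln(p_i/(1-p_i))$. Its indicator $\Upsilon_i$ is $1$ if it is right and $-1$ otherwise. The indicators are independent of each other and of the correct option.

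A trust vector $\hat p$ gives weights $\hat w$ in the same way. As in [1], we write $\omega(\hat p,p)$ for the accuracy of WMV with trust $\hat p$ when the trustworthiness is $p$. We break ties by a fair coin:

$$\omega(\hat p,p)=\mathbb P(\langle \hat w,\Upsilon\rangle>0)+\tfrac12\mathbb P(\langle \hat w,\Upsilon\rangle=0).$$

Apart from the treatment of ties, this is also the accuracy formula that [1] uses for more than two options.

Let $\xi$ be uniform on $\{\pm1\}^n$, and put $S_v=\langle v,\xi\rangle$ and $B=\prod_i\operatorname{sech}(w_i/2)$. When the correct option is $\pm1$, the feedback vector $x$ has probability $2^{-n}Be^{\pm\langle w,x\rangle/2}$. Describe a possibly randomized rule by its expected output $\mathcal D:\{\pm1\}^n\to[-1,1]$. Its accuracy then falls short of $\omega(p,p)$ by

$$\operatorname{Loss}(\mathcal D)=\frac B2\,\mathbb E\big[(\operatorname{sgn}S_w-\mathcal D(\xi))\sinh(S_w/2)\big], \tag{2}$$

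where $\operatorname{sgn}0=0$.

**Definition 1 (Tiering).** A *tiering* is a partition of the sources into at most $k$ tiers. The *tally* of a tier is the sum of its votes. A *$k$-tier rule* is a rule that depends only on the tallies of some tiering. Let $\bar w$ replace each weight by the average over its tier. The *cost* of the tiering is the Euclidean norm $\|w-\bar w\|$, and $\sigma_k(w)$ is the least possible cost.

Thus $\sigma_k(w)$ is the distance from $w$ to the nearest vector with at most $k$ distinct entries. A tiering of least cost can be chosen to consist of intervals in sorted order, and dynamic programming finds one in $O(kn^2)$ arithmetic operations [17]. By symmetry within tiers, $\mathbb E[S_w\mid\text{tallies}]=S_{\bar w}$.

**Definition 2 (Tiered trust).** Take a tiering of least cost. The *tiered trust* $\hat p_i$ is the average of $p_j$ over the tier of $i$.

Tiered trust is unbiased in the sense of [1]. If $\mathbf P$ is $p$ shuffled uniformly within tiers, then $\mathbb E\mathbf P=\hat p$. The two stability gaps become $\omega(\hat p,p)-\omega(\hat p,\hat p)$ and $\omega(p,p)-\omega(\hat p,p)$.

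**Example 1.** Take the sources $p=(0.8,0.75,0.7,0.6)$ from [1], and $k=2$. Then $\hat p=(0.775,0.775,0.65,0.65)$. The ideal, actual and perceived accuracies are $0.845$, $0.8275$ and about $0.8273$. Grouping the first three sources would lose nothing. Our optimality claims therefore concern the worst case over $p$.

**Example 2.** Suppose that trustworthiness is mapped to $k$ grades by a scale fixed in advance. Two of the values $\frac12+\frac{j}{2k+2}$, $0\le j\le k$, share a grade. Call them $p_1>p_2$, and let all other sources have trustworthiness $1/2$. A rule that treats the first two sources alike has accuracy at most $(p_1+p_2)/2$. It loses at least $1/(4k+4)$.

Throughout, $1\le k<n$, and $C,c>0$ are absolute constants that may change from line to line. Note that $\varepsilon\ge ck^{-3/2}$. The *intermediate regime* is the limit $k/\ln n\to\infty$, $k/n\to0$. In it, $\varepsilon\sim\ln(n/k)/k\to0$ and $k^{-3/2}=o(\varepsilon)$. All $o(1)$ terms are uniform in $p$.

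We use two standard facts. The function $t\mapsto\ln\cosh\sqrt t$ is concave and vanishes at $0$, so

$$\prod_i\operatorname{sech}(v_i/2)\le 2e^{-\|v\|/2}. \tag{3}$$

Esseen's inequality [18] states that, for a real random variable $X$ and $\lambda>0$,

$$\sup_t\mathbb P(|X-t|\le\lambda)\le C\lambda\int_{|\theta|\le1/\lambda}|\mathbb Ee^{\mathrm i\theta X}|\,d\theta. \tag{4}$$

## 4 Sensitivity to Tiering

We examine in turn how far the weights must move, how often the vote is close, and how the decision responds.

### 4.1 Weight Sensitivity Analysis

**Lemma 1.**
(a) If $z$ has at most $J\le\max\{1,k/8\}$ distinct entries, then $\sigma_k(w)\le CJ\varepsilon\|w-z\|$. In particular, $\sigma_k(w)\le C\varepsilon\|w\|$.

(b) In the intermediate regime, $\sigma_k(w)\le(1+o(1))\,\varepsilon\|w\|/\sqrt{48}$.

*Proof.* Put $u=w-z$ and scale so that $\|u\|=1$. Always $\sigma_k(w)\le1$, which settles $k<8$. So let $J\le k/8$.

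Suppose first that $n-k\le n/8$. At least $3n/4$ indices have $|u_i|\le2/\sqrt n$. Group them by the value of $z_i$, sort each group, and pair off consecutive entries. This gives at least $n/4$ disjoint pairs whose gaps sum to at most $4J/\sqrt n$. At least $n/8$ of these gaps are at most $32Jn^{-3/2}$. Merging $n-k$ such pairs costs at most $32J\sqrt{n-k}\,n^{-3/2}\le32J\varepsilon$.

Now suppose that $n-k>n/8$. Put $h=k/(2\ell)$ and $a=(n\ell)^{-1/2}$. Fewer than $h$ entries have $|u_i|>h^{-1/2}$, and we leave those unchanged. Write each other entry as $u_i=a\sinh y_i$, where

$$|y_i|\le H:=\operatorname{arsinh}\big(\ell\sqrt{2n/k}\big)\le \ell/2+\ln\ell+1.$$

Round $y_i$ to the nearest point of $\alpha(\mathbb Z+U)$, with $U$ uniform on $[0,1]$. The change in $y_i$ is uniform on $[-\alpha/2,\alpha/2]$. Hence the mean squared change in $u_i$ is at most $\alpha^2e^{\alpha}(u_i^2+a^2)/12$. For some value of $U$, the total squared change is at most

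$$\alpha^2e^\alpha(1+1/\ell)/12.$$

Adding $z$ back gives a vector with at most $h+J(2H/\alpha+2)$ distinct entries.

For (a), take $\alpha=8JH/k\le CJ\varepsilon$, which gives at most $k$ entries. If $\alpha\le1$, the cost is at most $\alpha$. If $\alpha>1$, then $\sigma_k(w)\le1<\alpha$.

For (b), take $z=0$. Then $y_i\ge0$, so at most $h+H/\alpha+2$ values occur. Choose $\alpha=H/(k-h-2)=(1+o(1))\ell/(2k)$. ∎

### 4.2 Margin Analysis

Put $F_v(\theta)=\sum_i\sin^2(\theta v_i)$ and $F=F_w$. Since $|\sin(x+y)|\le|\sin x|+|\sin y|$, the even function $\sqrt{F_v}$ is subadditive, and

$$F_v(\theta)\ge\tfrac12F(\theta)-\theta^2\|v-w\|^2. \tag{5}$$

Near-ties come from frequencies $\theta$ at which $F$ is small. Such frequencies are rare when many weights are well separated.

**Lemma 2 (after Halász [12]).** If the weights occupy $J$ of the cells $[\frac j{2T},\frac{j+1}{2T})$, $j\in\mathbb Z$, then

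$$\int_{-2T}^{2T}e^{-F(\theta)/20}\,d\theta\le CTJ^{-3/2}.$$

*Proof.* Scale so that $2T=1$. We may assume that $J$ is large. From alternate cells, choose $M\ge J/2$ weights $a_1,\dots,a_M$ at mutual distance at least $1$. Then $F_a\le F$, and

$$\int_{-2}^2\Big|\sum_je^{2\mathrm i\theta a_j}\Big|^2d\theta\le e^4\int_{\mathbb R}e^{-\theta^2}\Big|\sum_je^{2\mathrm i\theta a_j}\Big|^2d\theta=e^4\sqrt\pi\sum_{j,l}e^{-(a_j-a_l)^2}\le CM.$$

On $E=\{|\theta|\le2:F_a(\theta)\le M/4\}$, the exponential sum has modulus at least $M/2$. Hence $|E|\le C/M<1$, and $\sqrt{F_a}$ exceeds $\sqrt M/2$ somewhere in $[0,1]$.

For an integer $1\le r\le\sqrt M/6$, let $A_r=\{|\theta|\le1:F_a(\theta)\le r^2\}$. By continuity there are points $\theta_j\in[0,1]$ with $\sqrt{F_a(\theta_j)}=3rj$, for $0\le j<\lfloor\sqrt M/(6r)\rfloor$. On $\theta_j+A_r$, the function $\sqrt{F_a}$ stays within $r$ of $3rj$. These translates are therefore disjoint subsets of $E$, which gives $|A_r|\le CrM^{-3/2}$. The integral is at most

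$$\sum_{1\le r\le\sqrt M/6}|A_r|e^{-(r-1)^2/20}+Ce^{-cM}\le CM^{-3/2}.\qquad∎$$

The next lemma is the central step. A frequency at which $F$ is small forces the weights in each cell to lie close together. If the weights are hard to tier, Lemma 1 then forces them to occupy many cells.

**Lemma 3.** Let $\sigma=\sigma_k(w)>0$. For $0<T_0\le T_1$,

$$\int_{T_0}^{T_1}e^{-F(\theta)/10}\,d\theta\le C(\varepsilon/\sigma)^{3/2}T_0^{-1/2}+CT_1k^{-3/2}.$$

*Proof.* Fix $T>0$, and let $J$ be as in Lemma 2. Let $\theta_0$ minimize $F$ on $[T,2T]$, and put $r=\sqrt{F(\theta_0)}$. By Lemma 2,

$$\int_T^{2T}e^{-F/10}\le Ce^{-r^2/20}\,TJ^{-3/2}. \tag{6}$$

If $J>k/8$, this is at most $CTk^{-3/2}$.

Otherwise, choose in each occupied cell a weight that minimizes $|\sin(\theta_0\,\cdot)|$. Let $z_i$ be the weight chosen in the cell of $w_i$. Since $|\theta_0(w_i-z_i)|\le1$,

$$T|w_i-z_i|\le2|\sin(\theta_0(w_i-z_i))|\le4|\sin(\theta_0w_i)|.$$

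So $\|w-z\|\le4r/T$, and Lemma 1(a) gives $\sigma\le CJ\varepsilon r/T$. Substitute the resulting lower bound on $J$ into (6). As $r^{3/2}e^{-r^2/20}$ is bounded, the integral over $[T,2T]$ is at most $C(\varepsilon/\sigma)^{3/2}T^{-1/2}$.

Summing the two bounds over $T=2^jT_0\le T_1$, $j\ge0$, proves the lemma. ∎

Take $T_0=\varepsilon/\sigma$, and bound the integrand by $1$ below $T_0$. For every $T>0$ we obtain

$$\int_{-T}^Te^{-F/10}\le C\big(\varepsilon/\sigma+Tk^{-3/2}\big). \tag{7}$$

**Theorem 1 (Near-ties are rare).** If $\sigma_k(w)>0$, then for every $\lambda>0$,

$$\sup_t\mathbb P(|S_w-t|\le\lambda)\le C\Big(\frac{\varepsilon\lambda}{\sigma_k(w)}+k^{-3/2}\Big).$$

*Proof.* Combine (4) and (7), using $\prod_i|\cos(\theta w_i)|\le e^{-F(\theta)/2}$. ∎

Thus, whatever the weights, the margin falls within the rounding error $\sigma_k(w)$ with probability only $O(\varepsilon)$. Letting $\lambda\to0$ with $k=n-1$ recovers the order $n^{-3/2}$ of [11].

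### 4.3 Decision Sensitivity Analysis

The margin and the rounding error depend on the same votes. The following lemma controls them together.

**Lemma 4.** Let $\sigma=\sigma_k(w)>0$, $s>0$, $\|v-w\|\le\sigma$ and $\|u\|\le s$. For every real $t$,

$$\mathbb E\big[e^{|S_u|/(2s)}\,\mathbf 1\{|S_v-t|\le|S_u|\}\big]\le C\varepsilon\max\{1,s/\sigma\}.$$

*Proof.* Tilt the law of $\xi$ by $e^{S_u/s}$ or by $e^{-S_u/s}$. The normalizing constant is $\prod_i\cosh(u_i/s)\le e^{1/2}$. Under either tilted law the signs are independent, with means $b_i$ satisfying $1-b_i^2\ge\operatorname{sech}^21>2/5$. By (5), the characteristic function of $S_v$ has modulus

$$\prod_i\big(1-(1-b_i^2)\sin^2(\theta v_i)\big)^{1/2}\le e^{-F_v(\theta)/5}\le e^{-F(\theta)/10+\theta^2\sigma^2/5}.$$

By (4) and (7), $S_v$ lies in any given interval of length $2\sigma$ with tilted probability at most $C\varepsilon$. Undoing the tilts gives, for every integer $j\ge0$,

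$$\mathbb P\big(|S_u|\ge js,\ |S_v-t|\le(j+1)s\big)\le C(j+1)e^{-j}\varepsilon\max\{1,s/\sigma\}.$$

Multiply by $e^{(j+1)/2}$ and sum over $j$. ∎

For the leading constant and the lower bounds we need the drop in the expected margin,

$$\Gamma=\mathbb E|S_w|-\mathbb E|S_{\bar w}|.$$

Fix any tiering, and let $\sigma$ be its cost. Put $\varphi_v(\theta)=\prod_i\cos(\theta v_i)$ and

$$G(\theta)=\max\Big\{\prod_{l\ne i,j}|\cos(\theta v_l)|:\ \|v-w\|\le2\sigma,\ i\ne j\Big\}.$$

By (5),

$$|\varphi_w|,\ |\varphi_{\bar w}|\le G\le\exp\big(1+2\theta^2\sigma^2-F/4\big). \tag{8}$$

Let $Z$ have density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\chi$ is nonnegative, vanishes outside $[-1,1]$, and satisfies $\chi(\theta)\ge1-C\theta^2$.

**Lemma 5.**
(a) $|\varphi_{\bar w}(\theta)-\varphi_w(\theta)|\le\frac12\theta^2\sigma^2G(\theta)$.

(b) For every $\lambda>0$,

$$\Gamma=\frac1\pi\int_{\mathbb R}\chi(\lambda\theta)\frac{\varphi_{\bar w}(\theta)-\varphi_w(\theta)}{\theta^2}\,d\theta-e_w+e_{\bar w},\quad\text{where}\quad 0\le e_v\le C\lambda^2\int_{|\theta|\le1/\lambda}|\varphi_v|.$$

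*Proof.* (a) Start from $v=w$. Repeatedly take a tier of largest range, and replace its extreme entries $m\pm d$ by $m,m$. Each step lowers $\|v-\bar w\|^2$ by $2d^2$. Hence $d\to0$, $v\to\bar w$, the values $2d^2$ sum to $\sigma^2$, and $\|v-w\|\le2\sigma$ throughout. Since

$$\cos^2(\theta m)-\cos(\theta(m+d))\cos(\theta(m-d))=\sin^2(\theta d),$$

one step changes $\varphi_v(\theta)$ by at most $\theta^2d^2G(\theta)$. Sum over the steps.

(b) Put $e_v=\mathbb E|S_v+\lambda Z|-\mathbb E|S_v|$. The identity follows from $|x|=\frac1\pi\int_{\mathbb R}(1-\cos\theta x)\theta^{-2}d\theta$. By the symmetry of $Z$, we have $e_v=2\mathbb E(\lambda Z-|S_v|)_+$. Also $\mathbb E(Z-y)_+\le C(1+y)^{-2}$ for $y\ge0$. Summing over intervals of length $\lambda$ gives $e_v\le C\lambda\sup_t\mathbb P(|S_v-t|\le\lambda)$. Now apply (4). ∎

## 5 Stability

In Sections 5.1–5.3, $\hat p$ is the tiered trust and $\sigma=\sigma_k(w)$. If $\sigma=0$, then $\hat p=p$ and both gaps vanish. If $\varepsilon$ exceeds a fixed constant, a bound $C\varepsilon^2$ is trivial. So we assume in these sections that $\sigma>0$ and that $\varepsilon$ is below a small absolute constant.

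### 5.1 Tier Averages as Trust

Tiered trust averages probabilities, whereas $\bar w$ averages weights. We first compare the two.

**Lemma 6.** There are absolute constants $C_0$ and $\sigma_0\in(0,1/2]$ with the following properties.

(a) Both $1-\omega(\hat p,p)$ and $1-\omega(\hat p,\hat p)$ are at most $2e^{-\|\hat w\|/2}$.

(b) If $\sigma\le\sigma_0$, then $\|\hat w-\bar w\|\le C_0\sigma^2\le\sigma$. Moreover, the vector $d_i=(p_i-\hat p_i)/\sqrt{\hat p_i(1-\hat p_i)}$ has norm at most $C\sigma$.

(c) If $\sigma>\sigma_0$, then $\|\hat w\|\ge c/\varepsilon$, so both stability gaps are at most $2e^{-c/\varepsilon}$ in absolute value.

*Proof.* (a) The error probability is at most $\prod_i\mathbb Ee^{-\hat w_i\Upsilon_i/2}$, and each factor is affine in $p_i$. By the inequality of arithmetic and geometric means within each tier, the product is at most its value at $p=\hat p$. That value is $\prod_i\operatorname{sech}(\hat w_i/2)$, and (3) applies.

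(b) Let $\sigma\le1$. The logistic function $g(x)=1/(1+e^{-x})$ satisfies $|g''|\le g'$. So $g'$ varies by a factor of at most $e^2$ on $[\bar w_i-1,\bar w_i+1]$. This interval contains $\hat w_i$ and all weights in the tier $I$ of $i$. Expand $g(w_j)$ around $\bar w_i$ and average over $j\in I$. The linear terms cancel, and we get

$$|\hat w_i-\bar w_i|\le\frac{C_0}{|I|}\sum_{j\in I}(w_j-\bar w_j)^2.$$

Summing over $i$ bounds even the $\ell_1$ distance by $C_0\sigma^2$. Take $\sigma_0=\min\{1/2,1/C_0\}$. Finally, $|p_i-\hat p_i|\le Cg'(\hat w_i)|w_i-\hat w_i|$ and $g'(\hat w_i)=\hat p_i(1-\hat p_i)$, which bounds $\|d\|$.

(c) All weights in the tier of $i$ lie within $\sigma$ of $\bar w_i$. If $\bar w_i\ge2\sigma$, then $\hat w_i\ge\bar w_i/2\ge c\bar w_i/\sigma$. Otherwise these weights are at most $3\sigma$, and concavity gives $2p_j-1=\tanh(w_j/2)\ge cw_j/\sigma$. Averaging gives $\hat w_i/2\ge2\hat p_i-1\ge c\bar w_i/\sigma$. Hence $\|\hat w\|\ge c(\|w\|-\sigma)/\sigma$, which is at least $c/\varepsilon$ by Lemma 1(a). Now use (a). ∎

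### 5.2 Stability of Correctness

A decision maker who computes accuracy from the published trust levels is almost exactly right.

**Theorem 2 (Stability of Correctness).** For every $p$, tiered trust satisfies $|\omega(\hat p,p)-\omega(\hat p,\hat p)|\le C\varepsilon^2$.

*Proof.* By Lemma 6(c) we may assume $\sigma\le\sigma_0$. Work under the product law with parameters $\hat p$. Let $Y_i$ be $\Upsilon_i$ standardized to mean $0$ and variance $1$, and let $f(\Upsilon)\in\{0,\frac12,1\}$ be the conditional probability of a wrong decision. The law with parameters $p$ has density $\prod_i(1+d_iY_i)$.

The numbers $\mathbb E[fY_i]$ are constant on each tier, and the $d_i$ sum to zero on each tier. So the linear terms of the density contribute nothing. The products of distinct $Y_i$ are orthonormal, and Cauchy–Schwarz bounds the gap by

$$(\mathbb Ef^2)^{1/2}\big(e^{\|d\|^2}-1-\|d\|^2\big)^{1/2}\le C\sigma^2e^{-\|\hat w\|/4}.$$

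Since $\|\hat w\|\ge\|w\|-1$ and $\sigma\le C\varepsilon\|w\|$, this is at most $C\varepsilon^2\|w\|^2e^{-\|w\|/4}\le C\varepsilon^2$. ∎

### 5.3 Stability of Optimality

Tiering changes the decision only on near-ties. These are rare, and little accuracy is at stake when they occur. Each effect contributes a factor $\varepsilon$.

**Theorem 3 (Stability of Optimality).** For every $p$, tiered trust satisfies $\omega(p,p)-\omega(\hat p,p)\le C\varepsilon^2$. In the intermediate regime,

$$\omega(p,p)-\omega(\hat p,p)\le(1+o(1))\,\frac{\ln^2(n/k)}{96\sqrt{2\pi e}\;k^2}.$$

*Proof.* By Lemma 6(c) we may assume $\sigma\le\sigma_0$. Put $u=\hat w-w$ and $s=2\sigma\le1$, so that $\|u\|\le s$. If $\operatorname{sgn}S_w\ne\operatorname{sgn}S_{\hat w}$, then $|S_w|\le|S_u|$. For $x\ge0$ we have $\sinh(x/2)\le se^{x/(2s)}$. Now (2), Lemma 4, (3) and Lemma 1(a) give

$$\omega(p,p)-\omega(\hat p,p)\le CB\sigma\varepsilon\le C\varepsilon^2\|w\|e^{-\|w\|/2}. \tag{9}$$

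This proves the first claim. It also proves the second when $\|w\|$ exceeds a large absolute constant. We therefore assume $\|w\|\le C$, so that $\sigma=O(\varepsilon)$.

*Step 1: reduction to $\Gamma$.* For $x\ge0$ we have $\sinh(x/2)-x/2\le s^3e^{x/(2s)}$. By Lemma 4, replacing $\sinh(S_w/2)$ by $S_w/2$ in (2) changes the loss by $O(\sigma^3\varepsilon)$. Since $S_{\hat w}$ is a function of the tallies,

$$\mathbb E[(\operatorname{sgn}S_w-\operatorname{sgn}S_{\hat w})S_w]=\Gamma+\mathbb E[(\operatorname{sgn}S_{\bar w}-\operatorname{sgn}S_{\hat w})S_{\bar w}].$$

The last term is $O(\sigma^2\varepsilon)$, by Lemma 4 with $v=\bar w$, $u=\hat w-\bar w$ and $s=C_0\sigma^2$. So the loss is $B\Gamma/4+O(\varepsilon^3)$.

*Step 2: the bound on $\Gamma$.* Call the $h=\lceil\sqrt k\rceil$ largest weights the head, and the others the tail. Let $b$ be the smallest head weight and $\tau$ the norm of the tail. Give each head weight its own tier, and apply Lemma 1(b) with $k-h$ tiers to the tail padded with zeros. This gives

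$$\sigma\le(1+o(1))\,\varepsilon\tau/\sqrt{48}. \tag{10}$$

Put $\theta_*=\varepsilon/\sigma$. Fix a small $\eta>0$ and a large $R$, and let $\lambda=\eta\sigma$. By (8) and Lemma 3,

$$\int_{R\theta_*\le|\theta|\le1/\lambda}G\le C_\eta\big(R^{-1/2}+o(1)\big)\theta_*,$$

where $C_\eta$ depends only on $\eta$. On the range $|\theta|\le R\theta_*$ we have $|\theta|\sigma=o(1)$, and there are two cases.

Suppose that $b\theta_*\ge k^{-1/8}$. By (8), Hölder's inequality and periodicity,

$$\int_{|\theta|\le R\theta_*}G\le C\max_{i\in\text{head}}\int_{|\theta|\le R\theta_*}e^{-h\sin^2(\theta w_i)/4}d\theta\le\frac{C(R\theta_*+1/b)}{\sqrt h}=o(\theta_*).$$

Suppose instead that $b\theta_*<k^{-1/8}$. Then $|\theta|w_l=o(1)$ for every tail index $l$. Take $v,i,j$ as in the definition of $G$. By the triangle inequality and (10), the vector of values $\sin(\theta v_l)$, over tail indices $l\ne i,j$, has norm at least

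$$(1-o(1))|\theta|\tau-o(1)\ge\sqrt{48}\,|\theta|/\theta_*-o(1).$$

Hence $G(\theta)\le(1+o(1))e^{-24\theta^2/\theta_*^2}$, and its integral over this range is at most $(1+o(1))\theta_*\sqrt{\pi/24}$.

In both cases, Lemma 5 gives

$$\Gamma\le\Big(\frac1{2\pi}+C\eta^2\Big)\sigma^2\theta_*\Big(\sqrt{\pi/24}+C_\eta R^{-1/2}+o(1)\Big).$$

Letting $R\to\infty$ and then $\eta\to0$ yields $\Gamma\le(1+o(1))\,\sigma\varepsilon/\sqrt{96\pi}$.

*Step 3: the worst value of $\tau$.* Every tail weight is at most $\|w\|/\sqrt h=o(1)$, so $B\le(1+o(1))e^{-\tau^2/8}$. With (10),

$$\frac{B\Gamma}4\le(1+o(1))\frac{\varepsilon^2\,\tau e^{-\tau^2/8}}{192\sqrt{2\pi}}.$$

The maximum of $\tau e^{-\tau^2/8}$ is $2e^{-1/2}$, attained at $\tau=2$. ∎

The designer does not need to know the true trustworthiness. The same guarantee applies when any unbiased trust is coarsened.

**Corollary 1.** Let the trustworthiness $\mathbf P$ have independent coordinates with means $p_i\in[1/2,1)$. Let $SoO(\mathbf P)=\mathbb E\omega(\mathbf P,\mathbf P)-\mathbb E\omega(p,\mathbf P)$ be the gap studied in [1], and let $\hat p$ be the tiered trust formed from $p$. Then

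$$|\mathbb E\omega(\hat p,\mathbf P)-\omega(\hat p,\hat p)|\le C\varepsilon^2,\qquad \mathbb E\omega(\mathbf P,\mathbf P)-\mathbb E\omega(\hat p,\mathbf P)\le SoO(\mathbf P)+C\varepsilon^2.$$

*Proof.* As in [1, Theorem 1], multilinearity and independence give $\mathbb E\omega(q,\mathbf P)=\omega(q,p)$ for every fixed $q$. Apply Theorems 2 and 3. ∎

### 5.4 The Hardest Crowd

The worst crowds spread their information evenly over many scales of competence. Let $k_*=\lceil\ln(en)\rceil$. For $k_*\le k<n$, take

$$w_i=\frac a{\sqrt{k+i}},\qquad i=1,\dots,n, \tag{11}$$

with $a$ chosen so that $\|w\|=2$. Since $\frac12\le\sum_i(k+i)^{-1}\le\ell$, we have $4/\ell\le a^2\le8$. Note also that $\ell\le k$.

**Lemma 7.** The weights (11) satisfy $\sigma_k(w)\ge c\varepsilon$. In the intermediate regime, $\sigma_k(w)^2\ge(1-o(1))\varepsilon^2/12$.

*Proof.* Take a tiering of least cost that consists of intervals. In a tier $\{i,\dots,j\}$ of size $m$, consecutive weights differ by at least $\frac a2(k+j)^{-3/2}$. Comparison with an arithmetic progression shows that its squared cost is at least

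$$\frac{a^2(m^3-m)}{48(k+j)^3}. \tag{12}$$

Since $m^3-m\ge6(m-1)$, we get $\sigma_k(w)^2\ge a^2(n-k)/(8(k+n)^3)$. This suffices when $n\le9k$.

For $n>9k$, fix $\gamma\in(0,1]$. Cut the tiers further wherever $\lfloor\gamma^{-1}\ln(1+i/k)\rfloor$ changes. This does not increase the cost, and it leaves $k'\le k+\ell/\gamma$ pieces. For a piece $\{i,\dots,j\}$, put $x=\ln\frac{k+j}{k+i}\le\gamma$. Then

$$\frac{m-1}{k+j}=1-e^{-x}\ge e^{-\gamma}x.$$

The $k'-1$ boundaries between pieces account for logarithmic length at most $\ln\frac{k+k'}{k+1}$. So the values $x$ sum to at least $\ln\frac{k+n}{k+k'}$. Using $m^3-m\ge(m-1)^3$ in (12), and then Hölder's inequality, we obtain

$$\sigma_k(w)^2\ge\frac{e^{-3\gamma}}{12\,\ell\,k'^2}\,\ln^3\frac{k+n}{k+k'}.$$

Take $\gamma=1$, so that $k'\le2k$, for the first claim. Take $\gamma=\sqrt{\ell/k}$ for the second. ∎

**Lemma 8.** For the weights (11), every tiering of cost $\sigma$ satisfies $\Gamma\ge(1-o(1))\,\sigma^2/(2\sqrt{2\pi})$. Here $n\to\infty$, uniformly over $k_*\le k<n$ and over tierings.

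*Proof.* Put $b=a/\sqrt k$, so that $\max_iw_i\le b\to0$. We first show that

$$F(\theta)\ge ck\qquad\text{for }1\le T:=b|\theta|\le k^{3/2}. \tag{13}$$

We have $F(\theta)\ge\sum_{j\le k}\sin^2\big(T(1+j/k)^{-1/2}\big)$. Van der Corput's estimate [19, Theorem 2.2] says that if $\mu\le|f''|\le C\mu$ on $[0,k]$, then

$$\Big|\sum_{j\le k}e^{\mathrm if(j)}\Big|\le C'\big(k\sqrt\mu+1/\sqrt\mu\big).$$

For $f(x)=2T(1+x/k)^{-1/2}$, this bound is $C(\sqrt T+k/\sqrt T)$. It is at most $k/2$ when $T_0\le T\le k^{3/2}$, for a large constant $T_0$ and large $k$. In that range $F\ge k/4$. For $T\in[1,T_0]$, the sum of squared sines divided by $k$ converges uniformly to $\int_0^1\sin^2(T(1+x)^{-1/2})dx$, which is continuous and positive. This proves (13).

Fix $\eta>0$ and apply Lemma 5 with $\lambda=\eta\sigma$. By Lemma 7, $ck^{-3/2}\le\sigma\le2$. So $1/\lambda\le Ck^{3/2}/\eta$, which is at most $k^{3/2}/b$ for large $n$. By (8) and (13), the integral of $G$ over $1/b\le|\theta|\le1/\lambda$ is $o(1)$. These frequencies therefore contribute $o(\sigma^2)$.

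For $|\theta|\le1/b$, all arguments $\theta w_i$ lie in $[-1,1]$, where $\ln\cos x+x^2/2$ is concave. Apply Jensen's inequality within each tier, and use $\|w\|^2-\|\bar w\|^2=\sigma^2$. This gives $\varphi_{\bar w}\ge e^{\theta^2\sigma^2/2}\varphi_w$, and hence

$$\varphi_{\bar w}-\varphi_w\ge\tfrac12\theta^2\sigma^2\varphi_w.$$

On this range $0\le\varphi_w\le e^{-2\theta^2}$, and $\varphi_w\to e^{-2\theta^2}$ pointwise. Also $\chi(\lambda\theta)\ge1-C\eta^2\theta^2$ and $e_w\le C\eta^2\sigma^2$. Lemma 5(b) now gives

$$\Gamma\ge\sigma^2\Big(\frac1{2\pi}\sqrt{\frac\pi2}-C\eta^2-o(1)\Big).$$

Let $\eta\to0$. ∎

**Theorem 4 (No $k$-tier rule does better).** There is an $n_0$ such that, for all $n\ge n_0$ and $k<n$, some $p$ makes every $k$-tier rule lose at least $c\min\{1,\varepsilon^2\}$. In the intermediate regime, the loss is at least

$$(1-o(1))\,\frac{\ln^2(n/k)}{96\sqrt{2\pi e}\;k^2}.$$

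*Proof.* Let $k\ge k_*$ and use (11). Then $B\ge e^{-\|w\|^2/8}=e^{-1/2}$. Let $\mathcal D$ depend only on the tallies of a tiering of cost $\sigma$. The integrand in (2) is nonnegative, and $|\sinh x|\ge|x|$. By Lemma 8,

$$\operatorname{Loss}(\mathcal D)\ge\frac B4\big(\mathbb E|S_w|-\mathbb E[\mathcal D\,S_{\bar w}]\big)\ge\frac{B\,\Gamma}4\ge(1-o(1))\frac{\sigma^2}{8\sqrt{2\pi e}}.$$

Both claims follow from Lemma 7. If $k<k_*$, every $k$-tier rule is also a $k_*$-tier rule, and $\varepsilon(n,k_*)\to1$. ∎

### 5.5 Stability of the Decision Itself

One may also ask that the tiered vote reproduce the original outcome, with no reference to a correct option. A *weighted voting game* is a function $\mathbf 1\{S_w\ge t\}$ with $w\ge0$. Up to the signs of the inputs, these are all linear threshold functions.

**Theorem 5.** Every weighted voting game agrees with a game having at most $k$ distinct weights on all but a fraction $C\varepsilon$ of the inputs. For $n\ge n_0$, some game differs from every Boolean function of $k$ tallies on a fraction at least $c\min\{1,\varepsilon\}$.

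*Proof.* Replace $w$ by $\bar w$ for a tiering of least cost, and keep $t$. A disagreement forces $|S_w-t|\le|S_{\bar w-w}|$, so Lemma 4 gives the upper bound.

For the lower bound we may again assume $k\ge k_*$. Use (11) and $t=0$, and fix a tiering of cost $\sigma$. Obtain $\xi'$ by shuffling $\xi$ uniformly within tiers, and mark the corresponding sums with primes. Let $g(x)=1$ for $x\ge0$ and $g(x)=-1$ otherwise, and let $A=\{g(S_w)\ne g(S_w')\}$. The pair $(\xi,\xi')$ is exchangeable, and $\mathbb E[S_w'\mid\xi]=S_{\bar w}$. By Lemma 8,

$$c\sigma^2\le\Gamma\le\mathbb E[g(S_w)(S_w-S_w')]=\mathbb E[(g(S_w)-g(S_w'))S_w]=2\mathbb E[|S_w|\mathbf 1_A].$$

Put $u=2(w-\bar w)$. On $A$ we have $|S_w|+|S_w'|=|S_w-S_w'|\le\max\{|S_u|,|S_u'|\}$. By symmetry, Lemma 4 with $s=2\sigma$, and Lemma 7,

$$\mathbb E[S_w^2\mathbf 1_A]\le2\,\mathbb E\big[S_u^2\,\mathbf 1\{|S_w|\le|S_u|\}\big]\le\frac{C\sigma^3\varepsilon}{\sigma_k(w)}\le C\sigma^3.$$

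Cauchy–Schwarz gives $\mathbb P(A)\ge c\sigma\ge c\varepsilon$. A function of the tallies takes the same value at $\xi$ and $\xi'$, so on $A$ it is wrong at one of them. Its error is therefore at least $\mathbb P(A)/2$. ∎

## 6 Conclusion and Future Work

We determined the worst-case price of running WMV with $k$ trust levels: its order for all $k$ and large $n$, and its leading constant when $\ln n\ll k\ll n$. A loss of $\delta$ is achieved with $O(\delta^{-1/2}\ln(2+n\sqrt\delta))$ levels. Clustering the log-odds and publishing tier averages attains the optimal bounds, and it keeps perceived and actual accuracy close.

Two extensions are left open. The first concerns sources whose error rate depends on the correct option. The signs $\xi_i$ then become biased, and Lemma 2 no longer applies as stated. The second concerns many options with randomly spread wrong votes, where the number of levels needed may also depend on the number of options.

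## References

1. S. Bai, D. Wang, T. Muller, P. Cheng, J. Chen. Stability of weighted majority voting under estimated weights. AAMAS 2024. arXiv:2207.06118.
2. S. Nitzan, J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review* 23, 1982.
3. A. Abdul-Rahman, S. Hailes. Supporting trust in virtual communities. HICSS 2000.
4. D. Berend, A. Kontorovich. Consistency of weighted majority votes. NIPS 2014. arXiv:1312.0451.
5. D. Berend, L. Sapir. Between the expert and majority rules. *Advances in Applied Probability* 35, 2003.
6. J. Freixas, S. Kurz. On minimum integer representations of weighted games. arXiv:1103.0868.
7. R. M. Gray, D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory* 44, 1998.
8. A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory* 65, 2019.
9. R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity* 16, 2007.
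10. I. Diakonikolas, R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719.
11. A. Sárközy, E. Szemerédi. Über ein Problem von Erdős und Moser. *Acta Arithmetica* 11, 1965.
12. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 1977.
13. T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics* 169, 2009.
14. H. Nguyen, V. Vu. Optimal inverse Littlewood–Offord theorems. *Advances in Mathematics* 226, 2011.
15. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 2008.
16. O. Friedland, S. Sodin. Bounds on the concentration function in terms of the Diophantine approximation. *Comptes Rendus Mathématique* 345, 2007.
17. W. D. Fisher. On grouping for maximum homogeneity. *Journal of the American Statistical Association* 53, 1958.
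18. C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5, 1966.
19. S. W. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.
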